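\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cvar}{\mathrm{CVaR}_\beta}
\newcommand{\Evar}{\mathrm{EVaR}_\beta}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}
\title{Adaptive importance sampling and the evaluation complexity of smooth convex risk-averse problems with finitely many scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

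\begin{abstract}
We study how many evaluations of individual losses and gradients are needed to minimize a convex risk measure of $N$ smooth convex losses plus a known strongly convex term. We give a linearly convergent adaptive importance sampling algorithm which, up to logarithmic factors, uses
\[
N+\sqrt{N\kappa}+N(H\kappa)^{1/3}
\]
evaluations in expectation. Here $\kappa$ is the condition number and $H\le\log N$ is the radius of the risk envelope in relative entropy. It vanishes for the expectation and is at most $\log\frac1{1-\beta}$ for the Conditional Value-at-Risk (CVaR) of level $\beta$. The first two terms are the cost of the risk-neutral problem. No reduced-order model and no bound on the gradients are needed, and the guarantee concerns the unsmoothed objective. Auxiliary convex problems that involve only stored data are assumed to be solved exactly and are not counted.
For equally weighted scenarios in high dimension, we show that the bound is optimal up to logarithmic factors for the Entropic Value-at-Risk at every level, and for the CVaR when the tail contains at most $\kappa^{1/3}$ scenarios. Analogous results hold without strong convexity on bounded domains. In particular, they close the gap between the known upper and lower bounds for minimizing the maximum of $N$ smooth convex functions.
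\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this work is the risk-averse problem
\begin{equation}\label{eq:model}
F^\star:=\min_{z\in\Z}\Big\{F(z):=\psi(z)+\Risk\big(f_1(z),\dots,f_N(z)\big)\Big\}.
\end{equation}
The decision $z$ lies in a Hilbert space $(\Z,(\cdot,\cdot))$ of finite but arbitrary dimension. The loss $f_i(z)=f(z,\boldsymbol\xi_i)$ in the $i$-th scenario is convex and has an $L$-Lipschitz gradient. The scenarios may come from a Monte Carlo sample or from a quadrature rule with positive weights. The known convex function $\psi$ collects the regularization and the constraints. When it is $\mu$-strongly convex, we call $\kappa:=L/\mu$ the condition number. Finally, $\Risk$ is a convex risk measure, such as the Conditional Value-at-Risk $\Cvar$ \cite{RU,SDR}. In PDE-constrained optimization, computing one pair $(f_i(z),\nabla f_i(z))$ takes a state and an adjoint solve. We call this an \emph{evaluation}, and we measure algorithms by their number of evaluations.

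If $\Risk$ is an expectation, the cost of \eqref{eq:model} is well understood. Accelerated variance-reduced methods need $\Ot(N+\sqrt{N\kappa})$ evaluations \cite{Katyusha,LanZhou}, where $\Ot$ hides logarithmic factors, and this is optimal \cite{WS}. These methods sample scenarios according to weights that are known in advance. In a risk-averse problem the relevant weights are unknown. For $\Cvar$ they are supported on the \emph{risk region}, the set of scenarios whose loss at the optimum is at least its $\beta$ quantile.

Pieraccini and Vanzan \cite{PV} proposed to adapt the sampling distribution to the risk region during the optimization. They work with a continuous distribution, locate the region with a reduced-order model, and prove linear convergence for a smoothed $\Cvar$ under a condition on the accuracy of the sampled gradients. The Lipschitz constant in their analysis deteriorates as $\beta\to1$ and as the smoothing is removed, and they do not bound the total number of evaluations. They ask whether the biasing distributions could be obtained from the full-order evaluations alone. We address this question for finitely many scenarios, together with the one behind it: \emph{if the biasing distribution has to be learned, how much more does a risk-averse problem cost than a risk-neutral one?}

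\subsection{Contributions and related works}
Let $H$ be the largest relative entropy, with respect to a reference distribution, of an element of the risk envelope of $\Risk$. Our main result, Theorem~\ref{thm:main}, is that for strongly convex $\psi$ problem \eqref{eq:model} can be solved at a linear rate with an expected number of
\begin{equation}\label{eq:bound}
\Ot\Big(N+\sqrt{N\kappa}+N(H\kappa)^{1/3}\Big)
\end{equation}
evaluations. One can always take $H\le\log N$, so the bound is uniform over risk measures and risk levels. It does not involve the dimension or the size of the gradients. If $\psi$ is only convex and its domain has diameter $D$, then \eqref{eq:bound} holds for accuracy $\varepsilon$ with $K:=LD^2/\varepsilon$ in place of $\kappa$.

Section~\ref{sec:lower} contains lower bounds for randomized algorithms in high dimension. With equal weights, they match \eqref{eq:bound} up to logarithmic factors for the Entropic Value-at-Risk $\Evar$ \cite{AJ} at every level, and hence for every value of $H$. They also match it for $\Cvar$ when $(1-\beta)N\le\kappa^{1/3}$. For $\Cvar$ with a larger tail our upper and lower bounds do not match in general.

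We compare \eqref{eq:bound} with the best results known to us. Linearizing every loss inside $\Risk$ at each iteration gives $\Ot(N\sqrt\kappa)$, or $O(N\sqrt K)$, evaluations; see Nesterov \cite[Section 2.3]{Nesterov} for the maximum and Lan and Zhang \cite{LanZhang} for general risk measures. For the maximum of losses with gradients bounded by $C_f$, Carmon, Jambulapati, Jin and Sidford \cite{CJJS21,CJJS24} proved a lower bound of order $NK^{1/3}+\sqrt{NK}$, up to logarithms, and the upper bounds
\[
\Ot\Big(NK^{1/3}+(C_fD/\varepsilon)^2\Big)\quad\text{and}\quad
\Ot\Big(N(C_fD/\varepsilon)^{2/3}+\sqrt N\,C_fD/\varepsilon\Big),
\]
the latter for $L\le C_f^2/\varepsilon$; see \cite[Table 1]{CJJS24}. The former is optimal for large $N$, but neither gives a linear rate. Our bound attains their lower bound for all $N$ and $\varepsilon$. For instance, if $L=C_f=D=1$ and $\varepsilon=1/N$, the best of the earlier bounds is $N^{3/2}$, and ours is $N^{4/3}$. The bounds of Carmon and Hausler \cite{CH} for $f$-divergence balls are also polynomial in $C_fD/\varepsilon$. The method of \cite{Drago} converges linearly, but it needs a strongly convex penalty on the weights, and its rate depends on that penalty and on $C_f$.

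The comparison concerns evaluations only. Like the method of \cite{Nesterov} and the basic method of \cite{LanZhang}, ours solves auxiliary convex problems built from stored linearizations. We do not bound their arithmetic cost, whereas \cite{CJJS24,Drago} also bound running times.

Sampling from a dual iterate was proposed for $\Cvar$ in \cite{Curi}, and was combined with Bregman proximal steps in \cite{Easiest}. We also use entropic smoothing \cite{Nesterov05}, accelerated proximal point iterations \cite{Guler} and relative smoothness \cite{BBT,LFN}. Solving subproblems on regions where the weights are stable is the idea of ball-oracle methods \cite{Ball,CJJS21}. Bounds on the movement of proximal iterates in relative entropy were used for matrix games in \cite{KOS}. The new ingredient here is a trust region for the \emph{biasing distribution}, whose radius is tied to the curvature of the losses and not to their slopes. Inside this region, the risk-averse problem reduces to a logarithmic number of risk-neutral ones. An accelerated outer iteration then moves the weights so little that $O(1+(H\kappa)^{1/3})$ regions suffice to halve the error bound.

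Section~\ref{sec:problem} states the assumptions and collects the risk-neutral tools. Section~\ref{sec:algorithm} constructs the biasing distributions, presents the algorithm and proves \eqref{eq:bound}. Section~\ref{sec:lower} proves the lower bounds.

\section{Problem setting}\label{sec:problem}
We write $\langle\cdot,\cdot\rangle$ for the scalar product of $\setR^N$, $f:=(f_1,\dots,f_N)$, and $\KL(p\|c):=\sum_ip_i\log(p_i/c_i)$ for the relative entropy of two probability vectors. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Risk measures and evaluations}
\begin{ass}\label{ass:f}
Each $f_i:\Z\to\setR$ is convex and has an $L$-Lipschitz gradient. The function $\psi:\Z\to\setR\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\end{ass}

\begin{ass}\label{ass:R}
The risk measure is given in dual form,
\[
\Risk(u)=\max_{p\in P}\big\{\langle p,u\rangle-a(p)\big\},
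\]
where the risk envelope $P$ is a nonempty closed convex set of probability vectors and $a$ is convex and continuous on $P$. A positive probability vector $\rho$ and a number $H\in[0,\log N]$ are known such that $\KL(p\|\rho)\le H$ for all $p\in P$.
\end{ass}

The last requirement can always be met with uniform $\rho$ and $H=\log N$. If $a=0$, the risk measure is called coherent. For scenario probabilities $\rho$, the coherent measures $\Cvar$ and $\Evar$ have, respectively, the envelopes
\[
\Big\{p:\ p_i\le\frac{\rho_i}{1-\beta}\ \ \forall i\Big\}
\qquad\text{and}\qquad
\Big\{p:\ \KL(p\|\rho)\le\log\frac1{1-\beta}\Big\}.
\]
In both cases we may take $H=\min\{\log\frac1{1-\beta},\log N\}$, passing to the uniform reference vector if the second number is smaller. With equal weights and $\beta\ge1-1/N$, both reduce to the maximum.

An algorithm knows $\psi$, $\Risk$ and the constants in the assumptions. It learns about the losses only through evaluations at points of $\dom\psi$. Convex problems that involve only known functions and stored evaluations are solved exactly and are not counted. If the losses themselves are $\mu$-strongly convex, as in \cite{PV}, we move $\frac\mu2\|z\|^2$ from each $f_i$ into $\psi$, which does not change $F$.

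\subsection{A sampling algorithm for risk-neutral problems}
We use the three-point inequality \cite{CT} several times. If $G$ is convex, $B$ is convex and differentiable, and $x$ minimizes $G+B$, then $-\nabla B(x)\in\partial G(x)$, and so for every $x'$
\begin{equation}\label{eq:three}
(G+B)(x')\ge(G+B)(x)+\big[B(x')-B(x)-(\nabla B(x),x'-x)\big].
\end{equation}
The next standard lemma turns a linearization into a computable error bound.

\begin{lem}\label{lem:gap}
Let $G$ and $G^y$ be proper, convex and lower semicontinuous, with $y\in\dom G$. Suppose that $G^y$ is $\lambda$-strongly convex and that $G^y\le G\le G^y+\frac M2\|\cdot-y\|^2$. Let $v$ minimize $G^y$ and set $\gap(y):=G(y)-G^y(v)$. Then
\[
\max\Big\{G(y)-\min G,\ \frac\lambda2\|v-y\|^2\Big\}\le\gap(y)\le\Big(1+\frac M\lambda\Big)\big(G(y)-\min G\big).
\]
\end{lem}
\begin{pf}
The first inequality follows from $G^y\le G$, $G^y(y)=G(y)$ and strong convexity. For $s=\lambda/(\lambda+M)$ we have $Ms=\lambda(1-s)$, and hence
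\[
\min G\le G\big(y+s(v-y)\big)\le(1-s)G(y)+sG^y(v)+\frac{Ms^2-\lambda s(1-s)}2\|v-y\|^2=G(y)-s\gap(y).
\]
\qed
\end{pf}

We rely on the following result of Allen-Zhu \cite[Theorem 2.1]{Katyusha}. Consider the sum of a $\lambda$-strongly convex function, whose proximal map is available, and the average of $n$ convex functions with $M'$-Lipschitz gradients. Starting from an error of at most $e_0$, the Katyusha method reaches an expected error $e_1$ with $O\big((n+\sqrt{nM'/\lambda})\log(2+e_0/e_1)\big)$ component gradients. These are taken at convex combinations of the starting point and of outputs of the proximal map.

\begin{prop}\label{prop:neutral}
Let $\varphi_1,\dots,\varphi_N$ be convex with $M$-Lipschitz gradients, and let $w_i>0$ be weights with sum $W$. Let $G_0$ be a known, proper, lower semicontinuous, $\lambda$-strongly convex function whose domain has diameter at most $D$. Set $G:=G_0+\sum_iw_i\varphi_i$ and $\chi:=WM/\lambda$. For every $\omega>0$, a point $y$ with $G(y)-\min G\le\omega$ can be computed with an expected number of
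\[
O\Big(\big(N+\sqrt{N\chi}\big)\log\big((2+\chi)(2+WMD^2/\omega)\big)\Big)
\]
evaluations.
\end{prop}
\begin{pf}
Let $n_i:=\lceil Nw_i/W\rceil$ and $n:=\sum_in_i\le2N$. The function $\sum_iw_i\varphi_i$ is the average of $n$ functions, namely $n_i$ copies of $(nw_i/n_i)\varphi_i$ for each $i$. Their gradients are $2WM$-Lipschitz. Let $G^y$ be obtained by linearizing all $\varphi_i$ at $y$. For any $y\in\dom G_0$, the minimizer of $G^y$ has error at most $WMD^2/2$. We run Katyusha from such a point to expected error $\omega/(2+2\chi)$, and accept its output if the gap of Lemma~\ref{lem:gap} is at most $\omega$. The test costs $N$ evaluations, and an accepted point has error at most $\omega$. By Lemma~\ref{lem:gap} and Markov's inequality, acceptance has probability at least $1/2$. We repeat the run until it occurs.
\qed
\end{pf}

This method draws scenario $i$ with probability $n_i/n$. It is thus an importance sampling method whose biasing distribution is, up to constant factors, an even mixture of $w/W$ and the uniform distribution.

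\subsection{Challenges of the risk-averse case}
If an optimal dual vector $p^\star\in P$ were known, a strongly convex problem \eqref{eq:model} would reduce to the risk-neutral minimization of $\psi+\langle p^\star,f\rangle$. The natural substitute for $p^\star$ is a maximizer in the definition of $\Risk(f(z))$ at the current iterate. This raises two difficulties.

First, the maximizer is very sensitive to $z$. Even after smoothing, the size of a neighborhood of $z$ on which it is stable depends on the slopes of the losses and shrinks with the smoothing parameter. Second, errors of both signs in the weights are harmful. Weights that are too small hide the curvature of relevant scenarios. Weights that are too large let irrelevant scenarios restrict the steps. We deal with the first difficulty by keeping the linear parts of all losses inside the risk measure, so that only the curvature is sampled. We deal with the second by constraining the dual variable.

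\section{An adaptive importance sampling algorithm}\label{sec:algorithm}
The algorithm solves a sequence of proximal subproblems of the form
\begin{equation}\label{eq:sub}
\Phi^\star:=\min_v\Phi(v),\qquad\Phi(v):=\max_{p\in P}\Lag(v,p),\qquad
\Lag(v,p):=\Psi(v)+\langle p,\varphi(v)\rangle-b(p).
\end{equation}
In Sections \ref{sec:IS} and \ref{sec:biasing} we assume the following. Each $\varphi_i$ is convex with an $M$-Lipschitz gradient. The function $\Psi$ is known, proper, lower semicontinuous and $\lambda$-strongly convex, and its domain has diameter at most $D$. The function $b$ is known, convex and continuous on $P$. By the minimax theorem, \eqref{eq:sub} has a saddle point, and so do its restricted and linearized versions below.

Set $\delta:=\lambda/(4M)$ and, for probability vectors $p$ and $c$,
\[
\KL_\delta(p\|c):=\sum_{i=1}^N\Big(p_i+\frac\delta N\Big)\log\frac{p_i+\delta/N}{c_i+\delta/N}.
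\]
For $B=\KL_\delta(\cdot\|c)$, $x=p$ and $x'=q$, the bracket in \eqref{eq:three} equals $\KL_\delta(q\|p)$. Moreover,
\begin{equation}\label{eq:KL}
\sum_{i=1}^N\Big(\sqrt{p_i+\delta/N}-\sqrt{c_i+\delta/N}\Big)^2\le\KL_\delta(p\|c)\le\min\Big\{\KL(p\|c),\ \frac{2N}\delta\Big\}.
\end{equation}
Indeed, summing $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y\le(x-y)^2/y$ gives the lower bound and the bound $2N/\delta$. The bound $\KL(p\|c)$ follows from the log-sum inequality.

\subsection{Importance sampling inside a trust region}\label{sec:IS}
Fix a biasing distribution $c\in P$, and define
\[
Q:=\{p\in P:\ \KL_\delta(p\|c)\le\delta\},\qquad w_i:=c_i+\frac\delta N,\qquad m:=\delta M=\frac\lambda4.
\]
For $y\in\dom\Psi$, let $\ell_i^y(v):=\varphi_i(y)+(\nabla\varphi_i(y),v-y)$ and
\[
e_i(v,y):=\varphi_i(v)-\ell^y_i(v)\in\Big[0,\frac M2\|v-y\|^2\Big],\qquad E(v,y):=\langle w,e(v,y)\rangle.
\]
We denote by $\Lag^y$ the function $\Lag$ with $\varphi$ replaced by $\ell^y$. It is known after $N$ evaluations. We also set $\Phi_Q:=\max_{p\in Q}\Lag(\cdot,p)$ and $\Phi^y_Q:=\max_{p\in Q}\Lag^y(\cdot,p)$. The next lemma shows that the single weight vector $w$ describes the curvature seen by all distributions in $Q$.

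\begin{lem}\label{lem:sandwich}
For all $v,y\in\dom\Psi$,
\[
\Phi_Q^y(v)+\tfrac12E(v,y)-m\|v-y\|^2\ \le\ \Phi_Q(v)\ \le\ U^y(v):=\Phi_Q^y(v)+2E(v,y)+m\|v-y\|^2.
\]
\end{lem}
\begin{pf}
Let $p\in Q$, $\widetilde p_i:=p_i+\delta/N$ and $r_i:=(\sqrt{\widetilde p_i}-\sqrt{w_i})^2$. Then $\sum_ir_i\le\delta$ by \eqref{eq:KL}. We multiply the inequalities $p_i\le\widetilde p_i\le2w_i+2r_i$ and $w_i\le2p_i+2\delta/N+2r_i$ by $e_i=e_i(v,y)$ and sum over $i$. This gives
\[
\langle p,e\rangle\le2E(v,y)+m\|v-y\|^2,\qquad E(v,y)\le2\langle p,e\rangle+2m\|v-y\|^2.
\]
Since $\Lag(v,p)=\Lag^y(v,p)+\langle p,e\rangle$, maximizing over $Q$ proves the claim.
\qed
\end{pf}

The majorant $U^y$ is the sum of $2\langle w,\varphi\rangle$ and a known $6m$-strongly convex function. Its minimization is therefore a risk-neutral problem, covered by Proposition~\ref{prop:neutral} with $W=2(1+\delta)$ and $\chi=(1+\delta)/(3\delta)$.

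\begin{prop}\label{prop:region}
Let $0<\tau\le MD^2$. With an expected number of
\[
O\Big(\big(N+\sqrt{N/\delta}\big)\Lambda^2\Big),\qquad\Lambda:=\log\frac{(2+\delta+1/\delta)MD^2}{\tau},
\]
evaluations, one can compute $y\in\dom\Psi$ and a saddle point $(v,p)$ of $\Lag^y$ on $\Z\times Q$ such that $\frac M2\|v-y\|^2\le\tau$.
\end{prop}
\begin{pf}
Let $v_Q$ minimize $\Phi_Q$, let $\Phi_Q^\star:=\Phi_Q(v_Q)$, and set
\[
V(y):=2E(v_Q,y)+3m\|v_Q-y\|^2\in\big[0,(1+4\delta)MD^2\big].
\]
Let $\widehat y$ be the minimizer of $U^y$. The function $U^y-B$ is convex for $B=2\langle w,\varphi\rangle+3m\|\cdot\|^2$. Hence \eqref{eq:three} and the lower bound of Lemma~\ref{lem:sandwich} give
\begin{equation}\label{eq:contraction}
U^y(\widehat y)+V(\widehat y)\le U^y(v_Q)\le\Phi_Q^\star+\tfrac32E(v_Q,y)+2m\|v_Q-y\|^2\le\Phi_Q^\star+\tfrac34V(y).
\end{equation}

Now let $y^+$ minimize $U^y$ up to an error $\omega$, so that $3m\|y^+-\widehat y\|^2\le\omega$. The identity
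\[
e_i(v_Q,y^+)-e_i(v_Q,\widehat y)=-e_i(y^+,\widehat y)-\big(\nabla\varphi_i(y^+)-\nabla\varphi_i(\widehat y),v_Q-y^+\big)
\]
bounds its left side by $MD\|y^+-\widehat y\|$. It follows that $V(y^+)-V(\widehat y)\le(2+8\delta)MD\|y^+-\widehat y\|$. Together with $\Phi_Q\le U^y$ and \eqref{eq:contraction}, this yields
\[
\Phi_Q(y^+)-\Phi_Q^\star+V(y^+)\le\tfrac34V(y)+\omega',\qquad\omega':=\omega+(2+8\delta)MD\sqrt{\omega/(3m)}.
\]
After $J\ge1$ steps $y\leftarrow y^+$ from any point of $\dom\Psi$, we therefore have
\[
\Phi_Q(y)-\Phi_Q^\star\le(3/4)^J(1+4\delta)MD^2+4\omega'.
\]
We choose $J$ and $\omega$ so that the right side is at most $\tau\big/\big(\frac M\lambda(1+\frac M\lambda)\big)$. Since $M/\lambda=1/(4\delta)$, this is possible with $J=O(\Lambda)$ and $\log(2+MD^2/\omega)=O(\Lambda)$. Proposition~\ref{prop:neutral} then gives the stated cost.

Finally, let $(v,p)$ be a saddle point of $\Lag^y$ on $\Z\times Q$ for the last iterate $y$. Then $v$ minimizes $\Phi_Q^y$, and Lemma~\ref{lem:gap}, applied to $\Phi_Q$ and $\Phi_Q^y$, gives
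\[
\frac M2\|v-y\|^2\le\frac M\lambda\Big(1+\frac M\lambda\Big)\big(\Phi_Q(y)-\Phi_Q^\star\big)\le\tau.
\]
\qed
\end{pf}

\subsection{Construction of the biasing distributions}\label{sec:biasing}
The vector $p$ of Proposition~\ref{prop:region} maximizes $\Lag^y(v,\cdot)$ over $P$ subject to $\KL_\delta(\cdot\|c)\le\delta$, and $c$ is a Slater point for this constraint. Hence there is a multiplier $\nu\ge0$ such that
\begin{equation}\label{eq:multiplier}
p\ \text{ maximizes }\ \Lag^y(v,\cdot)-\nu\KL_\delta(\cdot\|c)\ \text{ over }P,\qquad\nu\KL_\delta(p\|c)=\nu\delta.
\end{equation}
Algorithm~\ref{alg:inner} stops if $\nu$ is small. Otherwise it takes $p$ as the next biasing distribution.

\begin{algorithm}[h]
\caption{Adaptive biasing for the subproblem \eqref{eq:sub}}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Require} $c\in P$ and a tolerance $0<\zeta\le MD^2$.
\State Set $\tau=\zeta/(1+4N/\delta^2)$.
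\Loop
\State Compute $y$ and $(v,p)$ by Proposition~\ref{prop:region} with biasing distribution $c$.
\State Compute $\nu\ge0$ satisfying \eqref{eq:multiplier}.
\If{$\nu\le2\tau/\delta$}
\State \Return $v$.
\EndIf
\State $c\gets p$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:inner}
Let $(\widehat v,\widehat p)$ be a saddle point of \eqref{eq:sub}. Started from $c$, Algorithm~\ref{alg:inner} stops after at most $1+2\KL_\delta(\widehat p\|c)/\delta$ rounds, and its output satisfies $\Phi(v)-\Phi^\star\le\zeta$.
\end{prop}
\begin{pf}
Consider one round. By \eqref{eq:multiplier} and \eqref{eq:three}, for all $q\in P$,
\[
\Lag^y(v,q)-\nu\KL_\delta(q\|c)+\nu\KL_\delta(q\|p)\le\Lag^y(v,p)-\nu\delta.
\]
On the left we use $\Lag(v,q)\le\Lag^y(v,q)+\tau$. On the right we use $\Lag^y(v,p)\le\Lag^y(\widehat v,p)\le\Lag(\widehat v,p)\le\Phi^\star$. We obtain
\begin{equation}\label{eq:key}
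\Lag(v,q)-\Phi^\star\le\tau+\nu\big(\KL_\delta(q\|c)-\KL_\delta(q\|p)-\delta\big)\qquad\forall q\in P.
\end{equation}
If $\nu\le2\tau/\delta$, we maximize over $q$ and use \eqref{eq:KL} to get $\Phi(v)-\Phi^\star\le\tau(1+4N/\delta^2)=\zeta$. Otherwise we take $q=\widehat p$. The left side of \eqref{eq:key} is then nonnegative, so
\[
\KL_\delta(\widehat p\|p)\le\KL_\delta(\widehat p\|c)-\delta+\tau/\nu\le\KL_\delta(\widehat p\|c)-\delta/2.
\]
Since $\KL_\delta\ge0$, the bound on the number of rounds follows.
\qed
\end{pf}

\subsection{The algorithm}
We now describe a stage that halves an error bound for \eqref{eq:model}. Suppose that $\dom\psi$ has diameter at most $D$, and that we know $z_0$ and $g\in(0,LD^2]$ with $F(z_0)-F^\star\le g$. The parameters are
\begin{equation}\label{eq:parameters}
\begin{gathered}
K:=\frac{LD^2}g,\qquad T:=\max\big\{1,\lceil(HK)^{1/3}\rceil\big\},\qquad\lambda:=\frac{Tg}{D^2},\qquad M:=\frac L{T+1},\\
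\delta:=\frac\lambda{4M}=\frac{T(T+1)}{4K},\qquad\eta:=\frac{gK}{8T^3},\qquad\zeta:=\frac g{2048\,T}.
\end{gathered}
\end{equation}
Within the stage we work with the regularized quantities
\[
h(p):=a(p)+\eta\KL_\delta(p\|\rho),\qquad\Risk_\eta(u):=\max_{p\in P}\{\langle p,u\rangle-h(p)\},\qquad F_\eta:=\psi+\Risk_\eta\circ f.
\]
Since $\eta H\le g/8$, \eqref{eq:KL} implies
\begin{equation}\label{eq:bias}
F-g/8\le F_\eta\le F.
\end{equation}
Given iterates $z_k$ and $v_k$, the $k$-th subproblem is \eqref{eq:sub} with
\begin{equation}\label{eq:data}
\Psi(v)=\psi(v)+\frac\lambda2\|v-v_k\|^2,\qquad\varphi_i(v)=(T+1)f_i\Big(\frac{Tz_k+v}{T+1}\Big),\qquad b=(T+1)h.
\end{equation}
The gradient of $\varphi_i$ is $M$-Lipschitz, and an evaluation of $\varphi_i$ in $\dom\Psi$ is one evaluation of $f_i$ in $\dom\psi$.

\begin{algorithm}[h]
\caption{One stage of adaptive importance sampling}\label{alg:outer}
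\begin{algorithmic}[1]
\State \textbf{Require} $z_0$, $g$, $D$.
\State Set the parameters by \eqref{eq:parameters}, and $v_0=z_0$.
\For{$k=0,\dots,8T-1$}
\State Evaluate $f(z_k)$ and let $c_k$ maximize $\langle p,f(z_k)\rangle-h(p)$ over $P$.
\State Compute $v_{k+1}$ by Algorithm~\ref{alg:inner} for \eqref{eq:data}, started from $c_k$ with tolerance $\zeta$.
\State $z_{k+1}=(Tz_k+v_{k+1})/(T+1)$.
\EndFor
\State \Return $\bar z=\frac1{8T}\sum_{k=1}^{8T}z_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}\label{sec:convergence}
A single subproblem may need many biasing distributions. However, the inequality that proves convergence of the outer iteration also controls their total number.

\begin{lem}\label{lem:stage}
Under Assumptions \ref{ass:f} and \ref{ass:R}, Algorithm~\ref{alg:outer} returns a point with $F(\bar z)-F^\star\le g/2$. It performs at most $136\,T$ rounds of Algorithm~\ref{alg:inner} in total, and its expected number of evaluations is
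\[
O\Big(\big(N+\sqrt{NK}+N(HK)^{1/3}\big)\log^2(2NK)\Big).
\]
\end{lem}
\begin{pf}
Let $z_\eta$ minimize $F_\eta$ and set $\Delta_k:=F_\eta(z_k)-F_\eta(z_\eta)\ge0$. By \eqref{eq:bias}, $\Delta_0\le9g/8$. Let $\Lag_k$ and $\Phi_k$ be the functions of the $k$-th subproblem, let $(\widehat v_k,\widehat p_k)$ be a saddle point, and set $d_k:=\KL_\delta(\widehat p_k\|c_k)$.

By the definition of $c_k$ and \eqref{eq:three},
\begin{equation}\label{eq:dissipation}
\langle\widehat p_k,f(z_k)\rangle-h(\widehat p_k)\le\Risk_\eta(f(z_k))-\eta d_k.
\end{equation}
The function $\Lag_k(\cdot,\widehat p_k)$ is $\lambda$-strongly convex and is minimized at $\widehat v_k$. Convexity of $f_i$ gives $\varphi_i(z_\eta)\le Tf_i(z_k)+f_i(z_\eta)$. These two facts and \eqref{eq:dissipation} imply
\begin{align*}
\Phi_k(\widehat v_k)&\le\Lag_k(z_\eta,\widehat p_k)-\frac\lambda2\|z_\eta-\widehat v_k\|^2\\
&\le T\Risk_\eta(f(z_k))-T\eta d_k+F_\eta(z_\eta)+\frac\lambda2\big(\|z_\eta-v_k\|^2-\|z_\eta-\widehat v_k\|^2\big).
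\end{align*}
On the other hand, convexity of $\psi$ and Proposition~\ref{prop:inner} give
\[
(T+1)F_\eta(z_{k+1})-T\psi(z_k)\le\Phi_k(v_{k+1})\le\Phi_k(\widehat v_k)+\zeta.
\]
By strong convexity, $\|v_{k+1}-\widehat v_k\|\le\sqrt{2\zeta/\lambda}$, and therefore
\[
\frac\lambda2\big(\|z_\eta-v_{k+1}\|^2-\|z_\eta-\widehat v_k\|^2\big)\le\lambda D\sqrt{2\zeta/\lambda}=\sqrt{2\zeta Tg}=\frac g{32}.
\]
We combine the last three displays and use $\zeta\le g/64$:
\[
(T+1)\Delta_{k+1}+T\eta d_k\le T\Delta_k+\frac\lambda2\big(\|z_\eta-v_k\|^2-\|z_\eta-v_{k+1}\|^2\big)+\frac{3g}{64}.
\]
Summing over $k=0,\dots,8T-1$ gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^{8T}\Delta_k+T\eta\sum_{k=0}^{8T-1}d_k\le\frac98Tg+\frac12Tg+\frac38Tg=2Tg.
\end{equation}

The first sum in \eqref{eq:sum}, convexity and \eqref{eq:bias} yield $F(\bar z)-F^\star\le g/4+g/8\le g/2$. The second sum yields $\sum_kd_k\le2g/\eta=16T^3/K$. By Proposition~\ref{prop:inner}, the total number of rounds is at most
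\[
8T+\frac2\delta\cdot\frac{16T^3}K=8T+\frac{128\,T^2}{T+1}\le136\,T.
\]
This bound holds for every outcome of the sampling.

It remains to bound the cost of a round. Since $K\ge1$, we have $\zeta\le MD^2$. Since also $H\le\log N$, the numbers $\delta$, $1/\delta$ and $MD^2/\tau$ are bounded by a fixed power of $2NK$. Moreover, $\sqrt{N/\delta}\le2\sqrt{NK}/T$. By Proposition~\ref{prop:region}, the expected cost of a round, conditionally on the past, is
\[
O\big((N+\sqrt{NK}/T)\log^2(2NK)\big).
\]
Line 4 of Algorithm~\ref{alg:outer} adds $8TN$ evaluations, and $T\le1+(HK)^{1/3}$. The claim follows.
\qed
\end{pf}

Repeating the stage gives the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:f} and \ref{ass:R} hold. In each of the following cases there is a randomized algorithm that terminates almost surely and returns a point $z$ with $F(z)-F^\star\le\varepsilon$.
\begin{enumerate}
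\item[(a)] Let $\psi$ be $\mu$-strongly convex with $\kappa=L/\mu\ge1$, let $z_0\in\dom\psi$, and let $0<\varepsilon\le F(z_0)-F^\star$. The expected number of evaluations is
\[
O\Big(\big(N+\sqrt{N\kappa}+N(H\kappa)^{1/3}\big)\,\log^2(2N\kappa)\,\log\frac{2\kappa\,(F(z_0)-F^\star)}\varepsilon\Big).
\]
\item[(b)] Let $\dom\psi$ have diameter at most $D$, and let $K=LD^2/\varepsilon\ge1$. The expected number of evaluations is
\[
O\Big(\big(N+\sqrt{NK}+N(HK)^{1/3}\big)\log^3(2NK)\Big).
\]
\end{enumerate}
\end{thm}
\begin{pf}
For $y\in\dom\psi$, let $F^y$ be obtained from $F$ by linearizing all losses at $y$. Since $P$ consists of probability vectors, $F^y\le F\le F^y+\frac L2\|\cdot-y\|^2$.

(a) With $N$ evaluations, Lemma~\ref{lem:gap} provides $g_0$ such that
\[
F(z_0)-F^\star\le g_0\le2\kappa\,(F(z_0)-F^\star).
\]
If $F(z)-F^\star\le g$, the minimizer of $F$ lies in the closed ball of radius $\sqrt{2g/\mu}$ around $z$. We add the indicator of this ball to $\psi$ for one stage, which does not change $F^\star$. Lemma~\ref{lem:stage} then applies with $D^2=8g/\mu$, that is, with $LD^2/g=8\kappa$. After $\lceil\log_2(g_0/\varepsilon)\rceil$ stages the error is at most $\varepsilon$.

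(b) A minimizer of any $F^y$ has error at most $LD^2$. We start there with $g=LD^2$ and apply Lemma~\ref{lem:stage} while $g>\varepsilon$. This takes $\lceil\log_2K\rceil$ stages, and $1\le LD^2/g\le K$ in each of them.
\qed
\end{pf}

\begin{rmk}
The third term in \eqref{eq:bound} is dominated by the first if $H\le1/\kappa$, and by the second if $\kappa\ge H^2N^3$. In these regimes the bound is the risk-neutral one, up to logarithms.
\end{rmk}

\begin{rmk}
A reduced-order model is not needed, but it can be exploited. Consider $\Cvar$ in case (a). Suppose that a set $\mathcal G$ of scenarios, of probability $\bar w$, is known to contain the risk region at the minimizer $z^\star$. Every optimal dual vector is supported on $\mathcal G$, so restricting $P$ to vectors supported on $\mathcal G$ does not change $z^\star$. We take the conditional distribution on $\mathcal G$ as the reference. Theorem~\ref{thm:main} then gives linear convergence to $z^\star$ with $N$ replaced by $|\mathcal G|$ and with $H\le\log(\bar w/(1-\beta))$. The ratio $\bar w/(1-\beta)$ also governs the variance estimate in \cite{PV}.
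\end{rmk}

\section{Lower bounds}\label{sec:lower}
We use a chain of hidden directions whose links are assigned to random scenarios. Constructions of this type are due to Woodworth and Srebro \cite{WS} for the average and to Carmon et al.\ \cite{CJJS21} for the maximum. We adapt the argument to a general coherent risk measure, which enters through
\[
\underline p(T):=\min_{1\le|S|\le T}\ \max_{p\in P}\ \min_{i\in S}p_i.
\]
This is the weight that $P$ can place simultaneously on each of any $T$ scenarios.

\begin{thm}\label{thm:lower}
Let $\Risk$ be coherent, let $L,\varepsilon>0$ and $0\le\mu\le2\varepsilon$, and let $\psi$ be the sum of $\frac\mu2\|\cdot\|^2$ and the indicator of the unit ball. Let the integer $T\ge1$ satisfy either
\[
\underline p(T)\,L\ge96\,\varepsilon T^2,\qquad\text{or}\qquad T=1\ \text{ and }\ \underline p(1)>0.
\]
If $\dim\Z$ is large enough, there is a distribution over losses satisfying Assumption~\ref{ass:f} with the following property. Every randomized algorithm that makes at most $NT/12$ evaluations returns a point with $F(z)-F^\star\le\varepsilon$ with probability less than $1/2$.
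\end{thm}
\begin{pf}
We begin with the first alternative. Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\Z$. Independently, let $i_1,\dots,i_T$ be independent and uniform in $\{1,\dots,N\}$. Set $\alpha:=T^{-1/2}$, $\sigma:=\alpha/(3T)$, $x_0(z):=\alpha$ and $x_j(z):=(u_j,z)$ for $j\ge1$. Define
\[
\Gamma_j(z):=\frac L8\Big(\big(|x_{j-1}(z)-x_j(z)|-\sigma\big)^+\Big)^2,\qquad f_i:=\sum_{j:\,i_j=i}\Gamma_j.
\]
Each $\Gamma_j$ is a convex function of $x_{j-1}-x_j$ with an $L/4$-Lipschitz derivative. The linear part of $z\mapsto(x_{j-1}(z)-x_j(z))_j$ has norm at most $2$. Thus $f_i$ is convex with an $L$-Lipschitz gradient. All losses vanish at the unit vector $\alpha\sum_ju_j$, so $F^\star\le\mu/2\le\varepsilon$.

If $|x_T(z)|\le\sigma/2$, then
\[
\sum_{j=1}^T\big(|x_{j-1}(z)-x_j(z)|-\sigma\big)^+\ge\alpha-\frac\sigma2-T\sigma\ge\frac\alpha2.
\]
We choose $p\in P$ with weight at least $\underline p(T)$ on each of $i_1,\dots,i_T$. The Cauchy--Schwarz inequality gives
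\begin{equation}\label{eq:far}
F(z)\ge\underline p(T)\sum_{j=1}^T\Gamma_j(z)\ge\frac{\underline p(T)L}{32\,T^2}\ge3\varepsilon\qquad\text{whenever }|x_T(z)|\le\sigma/2.
\end{equation}
Such a point is not an $\varepsilon$-solution.

We fix the random seed of the algorithm. We may assume that its output lies in the unit ball, and we set $n:=\lfloor NT/12\rfloor$. We first run the algorithm against an auxiliary oracle with a counter $j$, initially $0$. On a query $(i,z)$, this oracle increases $j$ by one if $j<T$ and $i=i_{j+1}$. It then answers as if only $\Gamma_1,\dots,\Gamma_j$ were present.

Call the run \emph{regular} if every query point, and the output, satisfies $|x_l(z)|\le\sigma/2$ for all $l>j$, where $j$ is the counter at the time the point is chosen. At such a point, the functions $\Gamma_l$ with $l\ge j+2$ vanish together with their gradients. The function $\Gamma_{j+1}$ affects the answer only if $i=i_{j+1}$, in which case the auxiliary oracle includes it. Hence a regular run coincides with the run against the true losses.

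The points chosen while the counter is below $l$ are determined by the indices and by $u_1,\dots,u_{l-1}$. Given these, $u_l$ is uniform on the unit sphere of a subspace of dimension at least $\dim\Z-T$. By Chebyshev's inequality and a union bound, the run fails to be regular with probability at most
\[
\frac{4T(n+1)}{\sigma^2(\dim\Z-T)},
\]
which is at most $1/12$ when $\dim\Z$ is large.

Let $n_j$ be the number of queries that take the counter from $j-1$ to $j$, with $n_j=\infty$ if it never reaches $j$. Condition on all the vectors $u_l$ and on $i_1,\dots,i_{j-1}$. Once the counter equals $j-1$, the queried indices follow a fixed sequence until $i_j$ appears in it. Since $i_j$ is uniform, the event $n_j\le N/6$ has probability at most $1/6$. If the counter reaches $T$ within $NT/12$ queries, this event occurs for at least $T/2$ values of $j$. By Markov's inequality, that has probability at most $1/3$.

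With probability at least $7/12$, the run is therefore regular and ends with the counter below $T$. Its output then satisfies \eqref{eq:far}.

For the second alternative we take $T=1$ and the affine function $\Gamma_1(z):=4\varepsilon(1-x_1(z))/\underline p(1)$. Again $F^\star\le F(u_1)\le\varepsilon$, while $F(z)\ge3\varepsilon$ whenever $|x_1(z)|\le\sigma/2=1/6$. The rest of the argument is unchanged.
\qed
\end{pf}

\begin{cor}\label{cor:lower}
Consider $N\ge2$ equally weighted scenarios in sufficiently high dimension, with $\psi$ as in Theorem~\ref{thm:lower} and $K=LD^2/\varepsilon\ge8$, where $D=2$. Every randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ for all losses satisfying Assumption~\ref{ass:f} needs, in the worst case,
\begin{enumerate}
\item[(a)] $\Omega\big(N+\sqrt{NK}+N(HK/\log N)^{1/3}\big)$ evaluations for $\Evar$, where $H=\min\{\log\frac1{1-\beta},\log N\}$;
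\item[(b)] $\Omega\big(N+\sqrt{NK}+N\min\{K^{1/3},(K/n_\beta)^{1/2}\}\big)$ evaluations for $\Cvar$, where $n_\beta=(1-\beta)N$.
\end{enumerate}
\end{cor}
\begin{pf}
Both envelopes contain the uniform vector $\rho$, so $\underline p(T)\ge1/N$. Theorem~\ref{thm:lower} thus applies with $T=1$, and with $T=\lfloor(K/(384N))^{1/2}\rfloor$ if this integer is positive. This gives the terms $N+\sqrt{NK}$. Now let $1\le|S|\le T$, and let $\rho_S$ be uniform on $S$.

(a) For $\gamma=H/\log N$, the vector $(1-\gamma)\rho+\gamma\rho_S$ has relative entropy at most $\gamma\log N=H$, by convexity. Hence $\underline p(T)\ge\gamma/T$, and we may take $T=\lfloor(\gamma K/384)^{1/3}\rfloor$.

(b) If $|S|\ge n_\beta$, then $\rho_S\in P$. Otherwise $P$ contains the vector that equals $1/n_\beta$ on $S$ and is constant outside $S$. Hence $\underline p(T)\ge1/\max\{T,n_\beta\}$, and we may take $T=\lfloor\min\{(K/384)^{1/3},(K/(384n_\beta))^{1/2}\}\rfloor$.

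If one of these integers is zero, the corresponding term is at most a constant multiple of $N$.
\qed
\end{pf}

\begin{rmk}
The choice $\mu=0$ corresponds to Theorem~\ref{thm:main}(b). The choice $\mu=2\varepsilon$ gives $\kappa=K/8$ and corresponds to Theorem~\ref{thm:main}(a). On the instances above, $F(0)-F^\star\le\max\{L/8,4N\varepsilon\}$, so the last logarithm in Theorem~\ref{thm:main}(a) is $O(\log(2N\kappa))$ for $z_0=0$. In both cases the upper and lower bounds agree up to a power of $\log(2NK)$ for $\Evar$ at every level, and for $\Cvar$ when $(1-\beta)N\le K^{1/3}$. This includes the maximum.
\end{rmk}

\section{Conclusions}
For finitely many smooth convex scenarios, the biasing distributions of an importance sampling method can be learned from evaluations of the losses alone. In the strongly convex case, this gives linear convergence for the unsmoothed problem, uniformly in the risk level. Compared with the risk-neutral bound, risk aversion adds $\Ot(N(H\kappa)^{1/3})$ evaluations. For every $H\le\log N$ there is a risk measure for which this term is unavoidable in high dimension, up to logarithmic factors.

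Two questions remain open. The first is the exact complexity of $\Cvar$ when the tail contains more than $\kappa^{1/3}$ scenarios. There our lower bound is $N+\sqrt{N\kappa/(1-\beta)}$, and a better algorithm would have to use the pointwise bound on the weights in addition to their entropy. The second is the arithmetic cost. Each sampling step of our method solves an auxiliary problem with $N$ stored gradients, so a practical version would need inexact, warm-started solutions of these problems.

\end{document}
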